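# When Do All Convex Losses Lead to Interpolation? Sharp Bounds and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the angle between the classifier found by gradient descent on a convex loss and the minimum-norm interpolator (MNI) of the labels. Lai and Muthukumar bounded this angle for a restricted class of losses when the Gram matrix is close to a multiple of the identity. We give a bound for every convex loss that decreases to zero and every invertible Gram matrix. For smooth losses, including the multiclass cross-entropy, it holds at every iteration and is attained on every dataset. For Gaussian covariates with independent labels, we find a necessary and sufficient condition on the covariance for the angle to vanish. The condition is the same for all losses and is strictly weaker than the effective-dimension conditions previously believed necessary. For polynomially-tailed losses we also obtain the exact asymptotic angle, including its leading constant.

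## 1 Introduction

An overparameterized linear classifier can fit its training set in many ways, and the loss function decides which of them gradient descent selects. The squared loss selects the minimum-norm interpolator $u=X^\top G^{-1}y$, where $G=XX^\top$ is the Gram matrix. Classification losses select a direction $\bar w$ that usually has no closed form. It is therefore useful to know when, and how accurately, $u$ can stand in for $\bar w$.

To our knowledge, the strongest answer for general losses is the main theorem of Lai and Muthukumar [11]. For losses satisfying the four conditions of Ji and Telgarsky [9], and any $\alpha>0$ with $\|G-\alpha I\|\le\alpha/3$, it states that

$$\left\|\frac{\bar w}{\|\bar w\|}-\frac{u}{\|u\|}\right\|\le C\,\frac{\|Gy-\alpha y\|}{\alpha\|y\|}.\tag{1}$$

For sub-Gaussian covariates with spectrum $\lambda$, let $d_2=\|\lambda\|_1^2/\|\lambda\|_2^2$ and $d_\infty=\|\lambda\|_1/\|\lambda\|_\infty$. When $d_2,d_\infty\gg n$, (1) gives the rate $\max\{\sqrt{n/d_2},\,n/d_\infty\}$. The discussion in [11] asks whether the rate is optimal and whether the conditions on the loss can be weakened. It also suggests that $d_2,d_\infty\gg n$ is necessary. We address all three points.

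**Our contributions:** **In Section 2** we bound the angle for every convex loss decreasing to zero, with no closeness condition on $G$ (Theorem 1). A second bound stays small in the presence of arbitrarily large eigenvalues (Theorem 2 and Corollary 2). Each of the two theorems implies (1). We then compute the exact asymptotic angle for polynomially-tailed losses and Gaussian covariates with independent labels (Theorem 3).

**In Section 3** we extend the bound on the iterates to the cross-entropy loss, with no dependence on the number of classes.

**In Section 4** we prove two converses. Our spectral condition is necessary, for every loss (Theorem 5). In the Gaussian setting of [11], with an arbitrary label rule, the best bound of the form (1) is attained asymptotically with $C=1/(m+2)$, where $m$ is the degree of the loss (Theorem 6).

### 1.1 Related work

Three lines of work are closest to ours.

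**Implicit bias of general losses:** Exponential tails lead to the support vector machine (SVM) [15]. General convex losses are treated through the regularization path in [8] and through a dual program in [9]. The stationarity equation for polynomial tails is known [8, 16, 11]. We rederive it under our hypotheses.

**Equivalence to the MNI:** Exact equality of the SVM and the MNI is studied in [14, 6, 1], and in [17] for several classes. Kaushik et al. [10] obtain it under concentration of only the tail part of the Gram matrix. These results are specific to the SVM. We use the split of the spectrum into a head and a tail due to Bartlett et al. [3].

**Geometry of high-dimensional classifiers:** Hall et al. [5] compare classifiers as $d\to\infty$ with $n$ fixed. Carmichael and Marron [4] relate the SVM to the mean-difference and maximal-data-piling directions, which are analogues of the two vectors in Theorem 1. For $d$ proportional to $n$, general losses are analyzed in [7, 12] through fixed-point systems.

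**Comparison to related work:** The table compares our results with those of [11].

| | Lai and Muthukumar [11] | This work |
|---|---|---|
| Loss | conditions of [9] | convex, decreasing to zero |
| Gram matrix | within $\alpha/3$ of $\alpha I$ | invertible |
| Training time | limit | limit, and all iterates for smooth losses |
| Spectrum (Gaussian, independent labels) | $d_2,d_\infty\gg n$ suffices | $V\to0$, see (3), is necessary and sufficient |
| Tightness | conditional lower bound on the dual variable | exact asymptotic angle |

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_H^2=v^\top Hv$. The all-ones vector is $\mathbf 1$, and $\Pi$ is the projection onto $\mathbf 1^\perp$. A subscript $S$ selects entries or rows. Scalar functions act entrywise on vectors. We write $Y=\Theta_P(b)$ if both $Y/b$ and $b/Y$ are bounded in probability.

## 2 Sharp Equivalences for Binary Classification

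**Problem setup.** The rows of $X\in\mathbb R^{n\times d}$ are $x_1,\dots,x_n$, with labels $y_i\in\{\pm1\}$. Put $z_i=y_ix_i$, $Z=\operatorname{diag}(y)X$ and $A=ZZ^\top$. Gradient descent with step sizes $\eta_t>0$ is

$$w_{t+1}=w_t-\eta_t\nabla R(w_t),\qquad R(w)=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle).$$

**Assumption 1.** The loss $\ell$ is convex, differentiable and strictly decreasing to zero.

**Assumption 2.** The matrix $G$ is invertible.

Both assumptions are in force for all binary results. Our sign convention for $\ell$ is opposite to that of [11]. The loss has *degree* $m\in(0,\infty)$ if $\ell'(rs)/\ell'(s)\to r^{-(m+1)}$ as $s\to\infty$, for every $r>0$. An example is the tail $\ell(s)=(1+s)^{-m}$.

**The implicit bias.** We call $\bar w$ an *implicit bias* if some run of gradient descent satisfies

$$\|w_t\|\to\infty,\qquad \|w_{t+1}-w_t\|=o(\|w_t\|),\qquad w_t/\|w_t\|\to\bar w.$$

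The limits considered in [8, 9, 11] qualify, because those runs have bounded increments and risk tending to zero. The following lemma is all that we use about $\bar w$.

**Lemma 1.** *Every implicit bias has the form $\bar w=Z^\top q$ with $q\ge0$. Its margins $p=Z\bar w=Aq$ are positive, and*

$$p_i<p_j\quad\Longrightarrow\quad p_iq_i\ge p_jq_j.\tag{2}$$

*If the loss has degree $m$, then $q_ip_i^{m+1}$ is a positive constant independent of $i$.*

**Two reference directions.** Besides $u=Z^\top A^{-1}\mathbf 1$, we use the signed mean $\mu=Z^\top\mathbf 1/n$. Since $\langle u,\mu\rangle=1$, the angle $\theta=\angle(u,\mu)$ satisfies

$$\cos\theta=\frac{n}{\sqrt{(y^\top Gy)(y^\top G^{-1}y)}}.$$

### 2.1 Main results

The proofs for this section are in Appendix A.

#### 2.1.1 Warm-up: A bound for every Gram matrix

**Theorem 1.**

1. *Every implicit bias satisfies $\angle(\bar w,u)\le\theta$.*
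2. *If $\nabla R$ is $L$-Lipschitz, $w_0=0$ and $\eta_t\le2/L$, then $\max_{t\ge1}\angle(w_t,u)=\theta$.*
3. *For every $\alpha>0$,*
$$\sin\theta\le\min\left\{\frac{\|Gy-\alpha y\|}{\lambda_{\min}(G)\|y\|},\ \frac{\|G-\alpha I\|}{\alpha}\right\}.$$

When $\|G-\alpha I\|\le\alpha/3$, we have $\lambda_{\min}(G)\ge2\alpha/3$ and $\sin\theta\le1/3$, so (1) follows with $C=1.53$. Part 2 also covers losses whose iterates have no limiting direction, which exist by [8]. Mixture models, left open in [11], are an immediate application.

**Corollary 1.** *Let $z_1,\dots,z_n$ be independent Gaussian vectors with identity covariance and any common mean, where $2\le n\le d$. Then $\sin^2\theta\sim\operatorname{Beta}\bigl(\frac{n-1}2,\frac{d-n+1}2\bigr)$. In particular, $\mathbb E\sin^2\theta=(n-1)/d$.*

#### 2.1.2 Equivalence in the presence of large eigenvalues

A few large eigenvalues can push $\mu$ far from $u$. The limit $\bar w$ is much less sensitive to them, because it is controlled by $G^{-1}$.

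**Theorem 2.** *Let $\alpha>0$ and $\varepsilon=\|y-\alpha G^{-1}y\|/\sqrt n$. Suppose that $\alpha G^{-1}\preceq2I$, and that $\alpha v^\top G^{-1}v\ge\frac12\|v\|^2$ for every $v$ with at most $196n\varepsilon^2$ nonzero entries. Then every implicit bias satisfies*

$$\sin\angle(\bar w,u)\le5\varepsilon,$$

*and some positive multiple $w$ of $\bar w$ satisfies $\|Xw-y\|\le14\varepsilon\sqrt n$.*

Under the hypothesis of (1), we have $\frac34I\preceq\alpha G^{-1}\preceq\frac32I$, so Theorem 2 also implies (1). It places no upper bound on $\|G\|$. We apply it to the data model of [11].

**Assumption 3.** The pairs $(x_i,y_i)$ are i.i.d., with $x_i=\operatorname{diag}(\lambda)^{1/2}\xi_i$, $\lambda_1\ge\dots\ge\lambda_d>0$ and $d>n$. The entries of $\xi_i$ are independent and centered, have unit variance, and are sub-Gaussian with a fixed parameter. The distribution may depend on $n$, and limits are taken as $n\to\infty$.

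After a rotation, this includes every centered Gaussian law with covariance of rank above $n$. The label rule is arbitrary. Put $T=\sum_{j>n}\lambda_j$, $\omega_j=n\lambda_j/T$ and $\nu_j=\mathbb E[y_1\xi_{1j}]$, and define

$$V=\frac1n\sum_j\min\{1,\omega_j^2\},\qquad V_y=\sum_j\min\{1,\omega_j^2\}\,\nu_j^2.\tag{3}$$

**Corollary 2.** *Under Assumption 3, if $V+V_y\to0$, then uniformly over all losses and all implicit biases,*

$$\angle(\bar w,u)=O_P\bigl(\sqrt{V+V_y}\bigr).$$

If $d_\infty\gg n$, then $T\sim\|\lambda\|_1$. Since $\sum_j\nu_j^2\le1$, we get $V\sim n/d_2$ and $V_y\le(1+o(1))(n/d_\infty)^2$, which recovers the rate of [11]. In general, $V\to0$ holds exactly when $d_\infty\gg n$ holds *after deleting $o(n)$ leading eigenvalues* (Appendix A.4). This is the type of spectrum for which fitting noise is harmless in regression [3].

#### 2.1.3 Main result: The exact angle to the MNI

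**Theorem 3.** *Under Assumption 3, let the covariates be Gaussian, let the labels be independent of them, and let $V\to0$. Fix a loss of degree $m$, and put*

$$\tau=\frac1{m+2},\qquad\rho=1-\tau,\qquad c_j=\frac{\omega_j}{1+\rho\omega_j}.$$

*On an extension of the probability space there are independent standard normals $\gamma_j$ such that*

$$\angle(\bar w,u)^2=(1+o_P(1))\,\tau^2\left(\Gamma_1+\frac{\rho^2}2\Gamma_2^2\right),$$

*where*

$$\Gamma_1=\frac1n\sum_j\frac{c_j^2\gamma_j^2}{1+\omega_j},\qquad\Gamma_2=\frac1n\sum_jc_j^2\gamma_j^2.$$

*In particular,*

$$\angle(\bar w,u)=\Theta_P\Biggl(V+\sqrt{\frac1n\sum_j\min\{\omega_j^2,\omega_j^{-1}\}}\Biggr).$$

By Theorem 5 below, this covers every covariance sequence for which the angle vanishes in this model.

For example, let $\lambda_j=d$ for $j\le k$ and $\lambda_j=1$ otherwise, with $1\ll k\ll n\ll d$. Then

$$\angle(\bar w,u)^2=(1+o_P(1))\left(\frac{n}{(m+2)^2d}+\frac{k^2}{2(m+1)^2n^2}\right).$$

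The angle vanishes although $d_2\sim d_\infty\sim k\ll n$. Thus the conditions of [11] are not necessary.

**Proof sketch for Theorem 3:** We write $\bar w$ as a ridge estimator whose labels carry a nonlinear correction. **Step 1** analyzes the uncorrected estimator, which gives $\Gamma_1$. **Step 2** uses Theorem 2 to show that the correction can be evaluated at that estimator. **Step 3** shows that the correction is essentially a squared Gaussian vector, nearly orthogonal to the leading directions. **Step 4** combines the two contributions, of which the second gives $\Gamma_2^2$.

## 3 Sharp Equivalences for Multiclass Classification

Now let $y_i\in\{1,\dots,K\}$ and $R(W)=\frac1n\sum_i\mathcal L(W^\top x_i,y_i)$ for $W\in\mathbb R^{d\times K}$.

**Assumption 4.** The loss $\mathcal L(f,y)$ is convex and differentiable in $f$, with $\partial\mathcal L/\partial f_y<0$. It is unchanged by adding a constant to all scores, and by relabeling the classes.

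The cross-entropy loss satisfies this assumption. Let $Y$ have rows $e_{y_i}-\mathbf 1/K$. The simplex MNI is $W_{\rm MNI}=X^\top G^{-1}Y$. Angles between matrices refer to the Frobenius inner product.

**Theorem 4.** *Under Assumptions 2 and 4, let $\nabla R$ be $L$-Lipschitz, $W_0=0$ and $\eta_t\le2/L$. Then $\max_{t\ge1}\angle(W_t,W_{\rm MNI})$ equals $\theta_K=\angle(X^\top Y,W_{\rm MNI})<\pi/2$. For every $\alpha>0$,*

$$\sin\theta_K\le\min\left\{\frac{\|GY-\alpha Y\|_F}{\lambda_{\min}(G)\|Y\|_F},\ \frac{\|G-\alpha I\|}\alpha\right\}.$$

The proof is in Appendix B. The cross-entropy results of [17, 11] give exact equivalence in the limit, under a sign condition on all $nK$ entries of $G^{-1}Y$. Theorem 4 applies whether or not that condition holds.

## 4 Converse Results

The proofs for this section are in Appendix C. We first show that no choice of loss avoids the condition $V\to0$.

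**Theorem 5.** *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Under Assumption 3, let the covariates be Gaussian and the labels independent of them. If $n\ge n_0$ and $V\ge\epsilon$, then with probability at least $1/10$, every implicit bias of every loss satisfies $\angle(\bar w,u)\ge c$.*

Independent labels have $V_y=0$. In this model, for any loss whose implicit bias exists, Corollary 2 and Theorem 5 therefore give

$$\angle(\bar w,u)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad V\to0.$$

### 4.1 A matching lower bound for every label rule

In the regime of [11], the exact angle can be found without assuming independent labels.

**Theorem 6.** *Under Assumption 3, let the covariates be Gaussian with $d_\infty/n\to\infty$, and fix a loss of degree $m$. Then*

$$\angle(\bar w,u)=\frac{1+o_P(1)}{m+2}\,\theta,$$

*and*

$$\theta=(1+o_P(1))\,\frac{\min_\alpha\|Gy-\alpha y\|}{\|\lambda\|_1\|y\|}=\Theta_P\bigl(\sqrt{V+V_y}\bigr).$$

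For $y_i=\operatorname{sign}(x_{i1})$ we have $\nu_1^2=2/\pi$, so the rate $\max\{\sqrt{n/d_2},n/d_\infty\}$ is attained. For independent labels the rate is $\sqrt{n/d_2}$ alone.

## 5 Discussion

For Gaussian covariates with independent labels, the covariance alone decides whether gradient descent approaches the MNI. Among polynomial tails, the loss then affects the angle only through constant factors.

Theorems 3 and 5 rely on rotational invariance. For labels that depend on the covariates, we have the upper bound of Corollary 2 in general, but a matching lower bound only when $d_\infty\gg n$. Our results also concern Euclidean angles. Sharp comparisons of test error would require estimates in the covariance norm.

## Appendix A. Proofs of the binary results

Rescaling $X$ or $\bar w$ by a positive constant preserves all angles and the conclusions of Lemma 1. We use this freely.

### A.1 Proof of Lemma 1 (structure of the limit)

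The use of the integrability of $-\ell'$ follows the positive-margin argument of [8].

Put $a=-\ell'$, which is positive and nonincreasing. We have $w_t=w_0+Z^\top Q_t$, where $Q_0=0$ and

$$Q_{t+1,i}-Q_{t,i}=\frac{\eta_t}n\,a(\langle z_i,w_t\rangle).$$

Since $Z^\top$ is injective, $Q_t/\|w_t\|$ converges to some $q\ge0$ with $\bar w=Z^\top q$. The increasing sequence $b_t=\mathbf 1^\top Q_t/\mathbf 1^\top q$ satisfies $b_t\sim\|w_t\|$. Hence $b_{t+1}/b_t\to1$, $Q_t/b_t\to q$ and $Zw_t/b_t\to p$.

Suppose that $q_j>0$, $r>\max\{p_i,0\}$ and $0<r'<p_j$. Choose $\kappa>1$ with $\kappa p_i<r$. For large $s$, every $t$ with $s\le b_t<\kappa s$ has $\langle z_i,w_t\rangle\le rs$ and $\langle z_j,w_t\rangle\ge r's$. Summing the increments of $Q_t$ over these $t$ gives

$$(q_i+o(1))(\kappa-1)s\ge\frac{a(rs)}{a(r's)}\,(q_j+o(1))(\kappa-1)s.$$

Therefore

$$\limsup_{s\to\infty}\frac{a(rs)}{a(r's)}\le\frac{q_i}{q_j}.\tag{4}$$

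If $r<r'$, the left side is at least $r'/r$. Otherwise $ra(rs)\le r'a(r's)$ for all large $s$. Integrating to infinity would give $\ell(rs)\le\ell(r's)$, contradicting strict monotonicity. Thus

$$q_ir\ge q_jr'\qquad\text{whenever }\max\{p_i,0\}<r<r'<p_j,$$

the case $q_j=0$ being trivial.

Since $p^\top q=1$, some $j$ has $p_j,q_j>0$. If some $p_i\le0$, letting $r\downarrow0$ gives a contradiction. So $p>0$, and letting $r\downarrow p_i$ and $r'\uparrow p_j$ proves (2).

For a loss of degree $m$, the left side of (4) equals $(r'/r)^{m+1}$. The same limits give $q_ip_i^{m+1}\ge q_jp_j^{m+1}$ for all $i,j$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1 (arbitrary Gram matrix)

We state the argument for the iterates in a form that also covers several classes.

**Lemma 2.** *Let $R$ be convex on a Euclidean space, with $L$-Lipschitz gradient, and let $\langle u,\mu\rangle=1$. Suppose that $\nabla R(cu)\in\mathbb R\mu$ for all $c\in\mathbb R$, and $\langle\nabla R(w),u\rangle<0$ for all $w$. Then gradient descent from zero with $0<\eta_t\le2/L$ satisfies $\max_{t\ge1}\angle(w_t,u)=\angle(\mu,u)$.*

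*Proof.* Fix $w$. Write $\nabla R(w)=v-\delta\mu$ with $\delta=-\langle\nabla R(w),u\rangle>0$, so that $v\perp u$.

By convexity of $R$ at $w$, the function $\varphi(c)=R(cu)+\delta c$ is bounded below. Let $c_\epsilon$ minimize $\varphi(c)+\epsilon c^2$. The minimum value tends to $\inf\varphi$ as $\epsilon\downarrow0$, so $\epsilon c_\epsilon^2\to0$. Since $\varphi'(c_\epsilon)=-2\epsilon c_\epsilon$, both $\varphi'(c_\epsilon)$ and $c_\epsilon\varphi'(c_\epsilon)$ tend to zero.

The Baillon–Haddad inequality [2] states that

$$\langle\nabla R(w)-\nabla R(w'),w-w'\rangle\ge\|\nabla R(w)-\nabla R(w')\|^2/L.$$

For $w'=c_\epsilon u$, the difference of gradients is $v-\varphi'(c_\epsilon)\mu$. Letting $\epsilon\downarrow0$ gives $\langle v,w\rangle\ge\|v\|^2/L$.

Let $P_u$ project onto $u^\perp$. For $\eta\le2/L$, the last inequality gives $\|P_uw-\eta v\|\le\|P_uw\|$. So a gradient step increases $\|P_uw\|$ by at most $\eta\delta\|P_u\mu\|$, and increases $\langle w,u\rangle$ by exactly $\eta\delta$. By induction,

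$$\|P_uw_t\|\le\langle w_t,u\rangle\|P_u\mu\|.$$

For $t\ge1$ we have $\langle w_t,u\rangle>0$, so this says that $\angle(w_t,u)\le\angle(\mu,u)$. Equality holds at $t=1$, since $w_1$ is a positive multiple of $\mu$. ∎

*Proof of Theorem 1.* By (2), $p$ and $q$ are oppositely ordered. We apply Chebyshev's sum inequality, which is also a key step in [11]:

$$1=\sum_ip_iq_i\le\frac1n\sum_ip_i\sum_iq_i=\langle\bar w,\mu\rangle\langle\bar w,u\rangle\le\|\mu\|\langle\bar w,u\rangle.$$

Thus $\cos\angle(\bar w,u)\ge1/(\|\mu\|\|u\|)=\cos\theta$, which is Part 1.

Part 2 follows from Lemma 2, because $\nabla R(cu)=\ell'(c)\mu$ and $\langle\nabla R(w),u\rangle=\frac1n\sum_i\ell'(\langle z_i,w\rangle)<0$.

For Part 3, the sine of the angle between two vectors is at most their distance divided by the length of either one. We have

$$\|X^\top y-\alpha u\|=\|G^{-1/2}(G-\alpha I)y\|.$$

Dividing by $\|X^\top y\|\ge\lambda_{\min}(G)^{1/2}\|y\|$ gives the first bound. Dividing by $\|\alpha u\|=\alpha\|G^{-1/2}y\|$ gives the second, which is a form of Kantorovich's inequality. ∎

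*Proof of Corollary 1.* Let $D=\operatorname{span}\{z_i-\mu\}$. The span of the $z_i$ is the orthogonal sum of $D$ and $\mathbb Ru$. So $\sin^2\theta$ is the squared length of the projection of $\mu/\|\mu\|$ onto $D$. A Gaussian sample mean is independent of the residuals. Hence $D$ is a uniformly random $(n-1)$-dimensional subspace independent of $\mu$, which gives the Beta law. ∎

### A.3 Proof of Theorem 2 (large eigenvalues)

Rescale so that $\alpha=1$. The matrix $H=A^{-1}$ satisfies the same hypotheses as $G^{-1}$. Put $\Delta=\|\mathbf 1-H\mathbf 1\|=\varepsilon\sqrt n$.

Consider the closed intervals with endpoints $p_i$ and $\sqrt{p_iq_i}$. By (2), none lies strictly to the left of another, so they have a common point $r$. Some $q_j$ is positive, so $r>0$. Put $w=\bar w/r$ and rescale $p,q$ accordingly. Then

$$(p_i-1)(p_iq_i-1)\le0\qquad\text{for all }i.\tag{5}$$

The rest of the proof applies to any scaling that satisfies (5).

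Put $e=p-\mathbf 1$, so that $He=q-H\mathbf 1$. By (5), $e_iq_i\le e_i/p_i=e_i-e_i^2/(1+e_i)$. Summing over $i$ gives

$$\|e\|_H^2+\sum_i\frac{e_i^2}{1+e_i}\le\langle e,\mathbf 1-H\mathbf 1\rangle\le\Delta\|e\|.\tag{6}$$

We may assume $e\ne0$, and then $\Delta>0$. The set $S=\{i:e_i>\|e\|/(14\Delta)\}$ has at most $196\Delta^2$ elements. Padding $e_S$ and $e_{S^c}$ with zeros, the two hypotheses give

$$\|e_S\|\le\sqrt2\|e_S\|_H\le\sqrt2\|e\|_H+2\|e_{S^c}\|.$$

By Cauchy–Schwarz, the definition of $S$, and (6),

$$\|e\|^2\le7\bigl(\|e\|_H^2+\|e_{S^c}\|^2\bigr)\le7\left(1+\frac{\|e\|}{14\Delta}\right)\Delta\|e\|.$$

Hence $\|Xw-y\|=\|e\|\le14\Delta$.

By (6) again, $\|w-u\|^2=\|e\|_H^2\le14n\varepsilon^2$. Also $\|u\|^2=\mathbf 1^\top H\mathbf 1\ge n(1-\varepsilon)$. If $\varepsilon\le1/5$, then $\sin^2\angle(w,u)\le14\varepsilon^2/(1-\varepsilon)\le25\varepsilon^2$. For larger $\varepsilon$ the angle bound is trivial. ∎

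### A.4 Proof of Corollary 2 (random data)

We use [6, Lemma 8]. Let $\Xi$ have $r$ rows and independent entries as in Assumption 3, and let $a$ be a nonnegative vector. Then for all $t>0$,

$$\mathbb P\bigl(\|\Xi\operatorname{diag}(a)\Xi^\top-\|a\|_1I\|\ge t\bigr)\le2\cdot9^r\exp\left(-c\min\left\{\frac{t^2}{\|a\|_2^2},\frac t{\|a\|_\infty}\right\}\right),\tag{7}$$

where $c>0$ depends only on the sub-Gaussian parameter.

**Splitting the spectrum.** Suppose $V\to0$. Let $k=\#\{j:\omega_j>V^{1/4}\}$, so that $k\le n\sqrt V$. Then

$$T\le\sum_{j>k}\lambda_j\le(1+V^{1/4})T,\qquad n\lambda_{k+1}\le V^{1/4}T.$$

Conversely, suppose some $k=o(n)$ has $n\lambda_{k+1}=o(\sum_{j>k}\lambda_j)$. Then $\omega_{k+1}\to0$ and $V\le k/n+\omega_{k+1}(1+\omega_{k+1})\to0$. This proves the description of $V\to0$ in Section 2.1.2.

Keep the first choice of $k$, and rescale so that $\sum_{j>k}\lambda_j=1$. Then $n\lambda_j=(1+o(1))\omega_j$ uniformly in $j$. Let $g_j=(\xi_{1j},\dots,\xi_{nj})^\top$, $U=[g_1,\dots,g_k]/\sqrt n$ and $\Omega=\operatorname{diag}(n\lambda_j)_{j\le k}$. We have

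$$G=I+B+E,\qquad B=U\Omega U^\top,\qquad E=\sum_{j>k}\lambda_j(g_jg_j^\top-I).$$

Let $P$ project onto the range of $U$. If $k=0$, then $B=P=0$. For every deterministic integer sequence $s_n=o(n)$,

$$\|E\|=o_P(1),\qquad\|U^\top U-I\|=o_P(1),\qquad\max_{|S|\le s_n}\|P_S\|=o_P(1).\tag{8}$$

The first two claims follow from (7), applied to the tail columns and to $U^\top$. For the third, apply (7) to $U_S^\top$. For fixed $t>0$, it gives $\|U_S\|^2\le s_n/n+t$ except with probability $2\cdot9^ke^{-c'n}$, where $c'>0$ depends on $t$. A union bound over the $e^{o(n)}$ sets $S$, together with $P=U(U^\top U)^{-1}U^\top$, finishes the argument.

**The hypotheses of Theorem 2.** We have

$$(1-\|E\|)(I+B)\preceq G\preceq(1+\|E\|)(I+B).\tag{9}$$

Hence $(1+\|E\|)^{-1}(I-P)\preceq G^{-1}\preceq(1-\|E\|)^{-1}I$. By (8), with probability tending to one, both matrix hypotheses hold with $\alpha=1$ at any prescribed sparsity $o(n)$.

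It remains to bound $\varepsilon$. Let $J=I-(I+B)^{-1}$. The resolvent identity gives $I-G^{-1}=J+G^{-1}E(I-J)$, so

$$\varepsilon\sqrt n\le(1+o_P(1))(\|Jy\|+\|Ey\|).$$

With $D=(I+\Omega^{-1})^{-1}$, the Woodbury identity gives

$$J=U\bigl(I+D(U^\top U-I)\bigr)^{-1}DU^\top.$$

Thus $\|Jy\|\le(1+o_P(1))\|DU^\top y\|$, and

$$\mathbb E\|DU^\top y\|^2\le\sum_{j\le k}\min\{1,n\lambda_j\}^2(1+n\nu_j^2).$$

Next,

$$(Ey)_1=y_1\sum_{j>k}\lambda_j(\xi_{1j}^2-1)+\sum_{j>k}\lambda_j\xi_{1j}\sum_{i\ge2}y_i\xi_{ij}.$$

The first term has second moment $O(\sum_{j>k}\lambda_j^2)$. The second has second moment at most $\sum_{j>k}\lambda_j^2(n+n^2\nu_j^2)$, because $\xi_1$ is isotropic and independent of the inner sums. The same bounds hold for every entry of $Ey$.

Together these give $\varepsilon^2=O_P(V+V_y)$. Taking $s_n=\lceil n\sqrt{V+V_y}\rceil$ in (8), Theorem 2 applies with probability tending to one. The angle is acute by Theorem 1, so the corollary follows. ∎

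### A.5 Four tools for the exact rates

**(T1) Weighted averages.** Let $Y_j\ge0$ satisfy $\mathbb P(Y_j\le\epsilon)\le\delta$, and let $a_j\ge0$ be deterministic weights summing to one. Then $\mathbb P(\sum_ja_jY_j\le\epsilon/2)\le2\delta$. This is Markov's inequality applied to $\sum_ja_j\mathbb I\{Y_j\le\epsilon\}$, and it needs no independence. In particular, a nonnegative combination of squared standard normals is $\Theta_P$ of its mean.

**(T2) Rotational invariance.** For Gaussian covariates, $X$ and $OX$ have the same law for every orthogonal $O$. The eigenvectors of $G$, or of $B$, can therefore be taken Haar distributed and independent of the eigenvalues. Almost surely, $\mathbf 1$ is not an eigenvector of $G$.

Suppose $\zeta(X)\perp\mathbf 1$, $\|\zeta(X)\|^2=n$, and $\zeta(OX)=O\zeta(X)$ whenever $O\mathbf 1=\mathbf 1$. Then $\zeta$ is uniform on its sphere. It has the law of a standardized Gaussian sample, so its empirical distribution and moments converge to those of $N(0,1)$. Given $\zeta$, the law of $X$ is invariant under the orthogonal maps that fix $\mathbf 1$ and $\zeta$.

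**(T3) Small angles.** If $\|a-\mathbf 1\|=o(\sqrt n)$ and $\|v\|=o(\sqrt n)$, then

$$\angle(a+v,a)=\bigl(\|\Pi v\|+o(\|v\|)\bigr)/\sqrt n.$$

This holds because the projection onto $a^\perp$ differs from $\Pi$ by $o(1)$ in norm.

**(T4) A fixed-point equation.** For a loss of degree $m$, Lemma 1 gives a positive multiple $w$ of $\bar w$ with $q_i=p_i^{-(m+1)}$. This scaling satisfies (5). In the manner of Minty [13], we parametrize the relation by $s=p-q$.

Let $\psi:\mathbb R\to(0,\infty)$ be the inverse of $x\mapsto x-x^{-(m+1)}$, and put $\chi(x)=\psi(x)-1-\tau x$. Implicit differentiation gives $0<\psi'<1$, $\psi(0)=1$, $\psi'(0)=\tau$ and $\psi''(0)=\rho\tau$. Hence, for all real $x$,

$$|\chi'(x)|\le\min\{1,C_m|x|\},\qquad\bigl|\chi(x)-\tfrac12\rho\tau x^2\bigr|\le C_m|x|^3.\tag{10}$$

Put $M=\rho A+\tau I$ and $N=(A-I)M^{-1}=(I-M^{-1})/\rho$. Since $Mq=p-\tau s$ and $s=(A-I)q$, we obtain

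$$p=\mathbf 1+\tau s+\chi(s),\qquad q=M^{-1}(\mathbf 1+\chi(s)),\qquad s=N(\mathbf 1+\chi(s)).\tag{11}$$

### A.6 Proof of Theorem 3 (exact angle)

Since $Z$ has the same law as $X$, we may take $y=\mathbf 1$ and $A=G$. We use the normalization of Appendix A.4 and the notation of (T4). Error terms for vectors refer to their norms. We work on the event $\|E\|\le1/2$, on which $\|N\|$ is bounded.

Call a random vector $v$ *diffuse* if $\|Pv\|=o_P(\|v\|)$. Suppose $f$ is bounded on $[1/2,\infty)$ and $|f(x)-1|\le C|x-1|$ there. Since $(G-I)(I-P)=E(I-P)$,

$$f(G)v=v+o_P(\|v\|)\qquad\text{for diffuse }v.\tag{12}$$

The range of $P$ is uniformly random, has dimension $o(n)$, and is independent of $E$. So $\mathbf 1$ and $E\mathbf 1$ are diffuse.

**Step 1: the linear term.** For $j>k$, put $\gamma_j=\langle g_j,\mathbf 1\rangle/\sqrt n$. Then

$$E\mathbf 1=\sum_{j>k}\lambda_j(\gamma_j^2-1)\mathbf 1+\sqrt n\sum_{j>k}\lambda_j\gamma_j\Pi g_j.$$

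The first vector has expected squared norm $2n\sum_{j>k}\lambda_j^2$. Given the $\gamma_j$, the squared norm of the second is $n\sum_{j>k}\lambda_j^2\gamma_j^2$ times a chi-squared variable with $n-1$ degrees of freedom. By (T1),

$$\|E\mathbf 1\|^2=(1+o_P(1))\sum_{j>k}\omega_j^2\gamma_j^2=\Theta_P\Bigl(\sum_{j>k}\omega_j^2\Bigr),\qquad\langle\mathbf 1,E\mathbf 1\rangle=o_P(\sqrt n\|E\mathbf 1\|).\tag{13}$$

Put $\hat s=N\mathbf 1$ and $N_0=B(I+\rho B)^{-1}$. The resolvent identity gives

$$N-N_0=M^{-1}E(I-\rho N_0).\tag{14}$$

We have $\|N_0\mathbf 1\|\le2\|P\mathbf 1\|=o_P(\sqrt n)$. Given $B$, the norm $\|EN_0\mathbf 1\|$ has the law of $\|E\mathbf 1\|\|N_0\mathbf 1\|/\sqrt n$. By (13), it is $o_P(\|E\mathbf 1\|)$. So (12) and (14) give

$$\hat s=N_0\mathbf 1+E\mathbf 1+o_P(\|E\mathbf 1\|).\tag{15}$$

The nonzero eigenvalues of $B$ are those of $\Omega^{1/2}U^\top U\Omega^{1/2}$. By (8), they equal $(1+o_P(1))\omega_j$ uniformly in $j\le k$. The coordinates of $\mathbf 1$ in a Haar eigenbasis of $B$ are uniform on the sphere of radius $\sqrt n$. Multiplying them by an independent radial factor $1+o_P(1)$ makes them independent standard normals. We take the first $k$ of these as $\gamma_1,\dots,\gamma_k$. They are independent of the $\gamma_j$ with $j>k$.

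Put $b=G^{-1/2}N_0\mathbf 1$. Using (9) for the second identity,

$$\|N_0\mathbf 1\|^2=(1+o_P(1))\sum_{j\le k}c_j^2\gamma_j^2,\qquad\|b\|^2=(1+o_P(1))\sum_{j\le k}\frac{c_j^2\gamma_j^2}{1+\omega_j}.\tag{16}$$

Moreover $(I-P)G^{1/2}b=0$. Since $|\sqrt x-1|\le|x-1|$, we also have $\|(G^{1/2}-I)(I-P)\|\le\|E\|$. Therefore

$$\|(I-P)b\|\le\|E\|\|b\|.\tag{17}$$

The vector $N_0\mathbf 1$ lies in the range of $P$, and $\max_{j>k}\omega_j\to0$. So (13), (15) and (16) give

$$\|\hat s\|^2=(1+o_P(1))n\Gamma_2,\qquad\langle\hat s,\mathbf 1\rangle=o_P(\sqrt n\|\hat s\|).\tag{18}$$

By (T1), $\Gamma_2=\Theta_P(V)$.

**Step 2: replacing $s$ by $\hat s$.** Our scaling satisfies (5), so Appendices A.3 and A.4 give $\|p-\mathbf 1\|=O_P(\sqrt{nV})$. Since $s=(I-G^{-1})p$, they also give $\|s\|=O_P(\sqrt{nV})$. Hence the set

$$S=\{i:\max(|s_i|,|\hat s_i|)>V^{1/8}\}$$

has at most $n\sqrt V$ elements with probability tending to one. By (8) and (14), $\|N_S\|\le2\|P_S\|+\|N-N_0\|=o_P(1)$.

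By (11), $s-\hat s=N\chi(s)$. Applying (10) separately off $S$ and on $S$,

$$\|\chi(s)-\chi(\hat s)\|\le\bigl(C_mV^{1/8}\|N\|+\|N_S\|\bigr)\|\chi(s)\|=o_P(\|\chi(s)\|).$$

Thus $\chi(s)=\chi(\hat s)+o_P(\|\chi(\hat s)\|)$.

**Step 3: the quadratic term.** Put $\zeta=\sqrt n\,\Pi\hat s/\|\Pi\hat s\|$. It is well defined almost surely, because $N$ is an injective function of $G$, and (T2) applies to it.

Let $h$ be the projection of the entrywise square $\zeta^2$ onto $\{\mathbf 1,\zeta\}^\perp$. Convergence of the empirical moments gives $\|h\|^2=(2+o_P(1))n$ and $\zeta^2=\mathbf 1+h+o_P(\sqrt n)$. By (18), $\hat s=\sqrt{\Gamma_2}\,[(1+o_P(1))\zeta+o_P(1)\mathbf 1]$ with scalar error terms. So (10) and Step 2 yield

$$\chi(s)=\tfrac12\rho\tau\Gamma_2(\mathbf 1+h)+o_P(\sqrt n\,\Gamma_2).\tag{19}$$

Let $F$ be the span of $\mathbf 1$, $\zeta$, $E\mathbf 1$ and the range of $P$. The space $F\cap\{\mathbf 1,\zeta\}^\perp$ has dimension at most $k+1$. Given $\zeta$, its law is rotation invariant within $\{\mathbf 1,\zeta\}^\perp$, while $h$ is fixed. The projection of $h$ onto $F$ therefore has conditional expected squared norm at most $\frac{k+1}{n-2}\|h\|^2$. So $h$ is diffuse and asymptotically orthogonal to $E\mathbf 1$.

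**Step 4: the angle.** The map $X^\top v\mapsto G^{1/2}v$ is an isometry. It sends $u$ to $G^{-1/2}\mathbf 1=\mathbf 1+o_P(\sqrt n)$. Since $M^{-1}-G^{-1}=\tau G^{-1}N$, it sends $w-u$ to

$$\tau G^{-1/2}\hat s+G^{1/2}M^{-1}\chi(s)=\tau\left[b+E\mathbf 1+\frac\rho2\Gamma_2(\mathbf 1+h)\right]+o_P\bigl(\|E\mathbf 1\|+\sqrt n\,\Gamma_2\bigr).$$

Here we used (12), (15) and (19).

By (13), (17) and Step 3, the four vectors $\mathbf 1$, $b$, $E\mathbf 1$ and $h$ are pairwise asymptotically orthogonal. By (13) and (16), $\|b\|^2+\|E\mathbf 1\|^2=(1+o_P(1))n\Gamma_1$. Also $\Gamma_1\le\Gamma_2=o_P(1)$. Now (T3) gives

$$\angle(w,u)^2=(1+o_P(1))\,\tau^2\left(\Gamma_1+\frac{\rho^2}2\Gamma_2^2\right).$$

The order of magnitude follows from (T1) and $c_j^2/(1+\omega_j)\asymp\min\{\omega_j^2,\omega_j^{-1}\}$. ∎

## Appendix B. Proof of the multiclass result

We apply Lemma 2 with $u=W_{\rm MNI}$ and $\mu=X^\top Y/\|Y\|_F^2$, for which $\langle u,\mu\rangle=1$.

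By shift invariance, the entries of $\nabla_f\mathcal L$ sum to zero. Hence

$$\langle\nabla R(W),u\rangle=\frac1n\sum_i\frac{\partial\mathcal L}{\partial f_{y_i}}(W^\top x_i,y_i)<0.$$

At $f=c(e_y-\mathbf 1/K)$, invariance under relabeling makes all entries of the gradient other than the $y$-th equal. So the gradient is a multiple of $e_y-\mathbf 1/K$, with a factor that does not depend on $y$. Therefore $\nabla R(cu)\in\mathbb R\mu$, and Lemma 2 applies.

The bounds on $\sin\theta_K$ follow as in Part 3 of Theorem 1, with $Y$ in place of $y$ and Frobenius norms. This proves Theorem 4. ∎

## Appendix C. Proofs of the converse results

### C.1 Proof of Theorem 5 (necessity)

As before, take $y=\mathbf 1$. We may assume that $\epsilon$ is smaller than a suitable absolute constant. All constants and $o(1)$ terms below depend only on $\epsilon$.

**Step 1: the spectrum of $G$ is spread out.** Let $r=\lceil\epsilon n/8\rceil$ and $k=2r-1$, so that $k\le\epsilon n/2$ for large $n$. From $\epsilon\le V\le k/n+\omega_k(1+\omega_k)$ we get $\omega_k\ge\epsilon/4$. Hence

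$$T':=\sum_{j>k}\lambda_j\le n\lambda_k+T\le5n\lambda_k/\epsilon.$$

Write $G=G_1+G_2$, where $G_1$ comes from the first $k$ features. Let $F_1$ be the range of $G_1$. Let $F_2\perp F_1$ be a $k$-dimensional subspace chosen measurably from $G_1$. By (7), $G_1\succeq(n\lambda_k/2)I$ on $F_1$ with probability $1-o(1)$.

Let $M_i$ be the median eigenvalue of the compression of $G_2$ to $F_i$. Given $G_1$, the variables $M_1,M_2$ are i.i.d., so $M_1\ge M_2$ with probability at least $1/2$. Each compression has expected trace $kT'$. Thus $\mathbb EM_2\le2T'$, and $M_2\le20T'$ with probability at least $0.9$.

By eigenvalue interlacing, the $r$-th largest eigenvalue of $G$ is at least $M_1+n\lambda_k/2$, and the $r$-th smallest is at most $M_2$. With probability at least $0.4-o(1)$, their ratio is therefore at least $1+\epsilon/200$.

**Step 2: the vector $\mathbf 1$ detects the spread.** Let $H$ be the multiple of $G^{-1}$ with $\mathbf 1^\top H\mathbf 1=n$. On the event of Step 1, either the $r$ largest or the $r$ smallest eigenvalues of $H$ all differ from $1$ by at least $\epsilon/500$.

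By (T2), with probability $1-o(1)$, the projection of $\mathbf 1$ onto each of these two eigenspaces has squared norm at least $r/2$. By (T2) and (T1), applied conditionally on the eigenvalues of $G$, we have $\operatorname{tr}H\le C_1\mathbf 1^\top H\mathbf 1$ with probability at least $0.95$. So for large $n$ and some $c_1>0$, the event

$$\mathcal E=\bigl\{\mathbf 1^\top|H-I|\mathbf 1\ge c_1n,\ \ \operatorname{tr}H\le C_1n\bigr\}$$

has probability at least $0.3$. Here $|\cdot|$ and, below, $\operatorname{sign}$ are spectral functions. The event $\mathcal E$ is invariant under orthogonal maps that fix $\mathbf 1$.

**Step 3: a separating direction.** Write $\operatorname{sign}(H-I)\mathbf 1=a\mathbf 1+\sigma\zeta$, with $\zeta\perp\mathbf 1$, $\|\zeta\|^2=n$ and $\sigma\ge0$. Then $a^2+\sigma^2\le1$. Using $\mathbf 1^\top(H-I)\mathbf 1=0$ for the identity and the triangle inequality for the bound,

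$$\sigma\,\zeta^\top H\mathbf 1=\mathbf 1^\top|H-I|\mathbf 1,\qquad\sigma\|\zeta\|_H\le2\sqrt n.\tag{20}$$

In particular $\sigma>0$ almost surely, and (T2) applies to $\zeta$.

Let $\kappa=2/c_1$ and $v_i=\mathbb I\{\zeta_i\le-\kappa\}$. Decompose $v=\beta\mathbf 1-b\zeta+v'$ with $v'\perp\mathbf 1,\zeta$. Then $0\le\beta\le1$ and $\kappa\beta\le b\le1$. Since $\beta\to\mathbb P(N(0,1)\le-\kappa)$ in probability, $b\ge c_2>0$ with probability $1-o(1)$.

Condition on $\zeta$. The map that fixes $\mathbf 1,\zeta$ and negates their orthogonal complement preserves $\mathcal E$ and changes the sign of $v'^\top H\mathbf 1$. Hence $\mathbb P(\mathcal E,\ v'^\top H\mathbf 1\le0)\ge0.15$. Averaging over all orthogonal maps that fix $\mathbf 1,\zeta$ gives

$$\mathbb E\bigl[\|v'\|_H^2\,\mathbb I_{\mathcal E}\bigr]\le\frac{n}{n-2}\,C_1n.$$

By Markov's inequality, for a suitable $C_2$, the following hold together with probability at least $1/10$:

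$$\mathcal E,\qquad b\ge c_2,\qquad v'^\top H\mathbf 1\le0,\qquad\|v'\|_H\le C_2\sqrt n.$$

On this event, (20) and $\beta\le bc_1/2$ give

$$-v^\top H\mathbf 1\ge\frac{bc_1n}\sigma-\beta n\ge\frac{c_1c_2n}{2\sigma},\qquad\|v\|_H\le\frac{(3+C_2)\sqrt n}\sigma.$$

Thus $w_v=X^\top G^{-1}v$ satisfies

$$\cos\angle(w_v,u)=\frac{v^\top H\mathbf 1}{\|v\|_H\sqrt n}\le-c,\qquad c=\frac{c_1c_2}{2(3+C_2)}.$$

By Lemma 1, every implicit bias has $\langle w_v,\bar w\rangle=v^\top q\ge0$. The triangle inequality for angles gives $\angle(\bar w,u)\ge\arcsin c\ge c$. ∎

### C.2 Proof of Theorem 6 (arbitrary label rules)

Rescale so that $\|\lambda\|_1=1$. Then $n\lambda_1\to0$ and $T\to1$, and (7) gives $\|A-I\|=o_P(1)$. Put $r=(A-I)\mathbf 1$ and

$$\delta^2=V+V_y\sim\sum_j\lambda_j^2(n+n^2\nu_j^2),$$

which tends to zero.

**Step 1: upper bounds on $r$.** Let $S_j=\sum_{i\ge3}y_i\xi_{ij}$ and $\sigma^2=\sum_j\lambda_j^2S_j^2$. Then $\mathbb E\sigma^2\sim\delta^2$. Since $\|S_j\|_{L^4}\le n|\nu_j|+C\sqrt n$, Minkowski's inequality gives $\|\sigma\|_{L^4}=O(\delta)$.

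For $i=1,2$,

$$y_ir_i=\sum_j\lambda_j\xi_{ij}S_j+\bigl[y_i(\|x_i\|^2-1)+y_{3-i}\langle x_1,x_2\rangle\bigr].\tag{21}$$

The first term is $\sigma\gamma_i$, where $\gamma_1,\gamma_2$ are independent standard normals, independent of $\sigma$. The bracket has $L^4$ norm $O(\|\lambda\|_2)=O(\delta/\sqrt n)$. By exchangeability, $\mathbb Er_i^4=O(\delta^4)$ for all $i$. Hence

$$\|r\|=O_P(\sqrt n\,\delta),\qquad\|r^2\|=O_P(\sqrt n\,\delta^2).\tag{22}$$

**Step 2: a lower bound on $\Pi r$.** The summands of $S_j$ have bounded third moments and variance $1-\nu_j^2\ge1-2/\pi$. The Berry–Esseen theorem gives, uniformly in $j$,

$$\mathbb P(S_j^2\le\epsilon\,\mathbb ES_j^2)\le C(\sqrt\epsilon+n^{-1/2}).$$

So $\sigma=\Theta_P(\delta)$ by (T1). By (21),

$$|r_1-r_2|\ge\bigl||r_1|-|r_2|\bigr|\ge\sigma\bigl||\gamma_1|-|\gamma_2|\bigr|-o_P(\delta),$$

and therefore $|r_1-r_2|=\Theta_P(\delta)$. Applying (T1) to $\|\Pi r\|^2=\frac1n\sum_{i<j}(r_i-r_j)^2$, and using (22), gives $\|\Pi r\|=\Theta_P(\sqrt n\,\delta)$.

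**Step 3: the two angles.** In (11), we have $\|N\|=o_P(1)$, $N\mathbf 1=M^{-1}r$ and $\|\chi(s)\|\le\|s\|$. Thus $s=r+o_P(\sqrt n\,\delta)$. By (10) and (22),

$$\|\chi(s)\|\le C_m\|r^2\|+\|s-r\|=o_P(\sqrt n\,\delta).$$

So the margin vector of $w$ is $\mathbf 1+\tau r+o_P(\sqrt n\,\delta)$. The margin vectors of $n\mu$ and $u$ are $\mathbf 1+r$ and $\mathbf 1$.

The map $w\mapsto A^{-1/2}Zw$ is an isometry on the row space of $Z$, and $\|A^{-1/2}-I\|=o_P(1)$. By (T3),

$$\angle(\bar w,u)=\tau\frac{\|\Pi r\|}{\sqrt n}+o_P(\delta),\qquad\theta=\frac{\|\Pi r\|}{\sqrt n}+o_P(\delta).$$

Step 2 makes both errors negligible relative to the main terms. Finally, $\|\Pi r\|=\min_\alpha\|Gy-\alpha y\|$, which completes the proof. ∎
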